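# Aperture-dependent convergence bounds for the generalized Newton method for absolute value equations associated with circular cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Absolute value equations; Circular cone; Generalized Newton method; Global convergence

**Abstract.** We study the full-step generalized Newton method for $Ax+B|x|=b$, where $A$ is nonsingular and the absolute value is induced by circular cones of half-aperture $\theta$. The standard contraction argument gives global convergence when $\|A^{-1}B\|<1/3$. For a single cone, with Jacobians from the B-subdifferential, we prove global and ultimately quadratic convergence whenever $\|A^{-1}B\|<1/\max\{2,1+2|\cos2\theta|\}$. For $\theta\le\pi/6$ and for $\theta\ge\pi/3$ this bound is best possible in every dimension $n\ge2$. For the other apertures the exact threshold is left open. For any product of circular cones with a common aperture, and arbitrary Clarke Jacobians, we prove global R-linear and local quadratic convergence whenever $\|A^{-1}B\|<3/(8+|\cos2\theta|)$. Both bounds exceed $1/3$ for every $\theta$.

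## 1. Introduction

This paper concerns the absolute value equation associated with circular cones (CCAVE),

$$Ax+B|x|=b. \tag{1}$$

Here $A,B\in\mathbb R^{n\times n}$, $A$ is nonsingular, and $b\in\mathbb R^n$. The absolute value is taken with respect to the circular cone

$$\mathcal L_\theta=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\ \|x_2\|\le x_1\tan\theta\},\qquad 0<\theta<\pi/2,$$

or with respect to a product $\mathcal L_\theta^{n_1}\times\cdots\times\mathcal L_\theta^{n_r}$. Norms are Euclidean or spectral. The generalized Newton method for (1) is

$$(A+BV_k)x^{k+1}=b, \tag{2}$$

where $V_k$ is a generalized Jacobian of $|\cdot|$ at $x^k$.

For the componentwise absolute value and $B=-I$, Mangasarian [7] proved global convergence when $\|A^{-1}\|<1/4$. The constant was raised to $1/3$ in [3,5]. Further criteria in the maximum norm, which use the coordinate structure of the orthant, are given in [5,10].

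Hu, Huang and Zhang [6] carried the method over to second-order cones, and Miao, Yang and Hu [8] to circular cones. In [8] the method is shown to be well defined if $\sigma_{\min}(A)>\sigma_{\max}(B)$, and to converge globally linearly and locally quadratically under further conditions. Smoothing and splitting methods, which change the iteration, are studied in [9,11].

For the projection equation $P_K(x)+Hx=c$, global convergence under $\|H^{-1}\|<1/2$ was proved in [2] for the second-order cone and in [1] for all closed convex cones. That equation is (1) with $A=2H+I$ and $B=I$, and the hypothesis implies $\|A^{-1}B\|<1/3$. The argument of [1,2] applies to (1) whenever $\|A^{-1}B\|<1/3$. To our knowledge, this is the best published bound on $\|A^{-1}B\|$ for (2).

We show that the true threshold depends on the aperture.

* For a single cone and $V_k$ in the B-subdifferential (the choice made in [2]), the method converges from every starting point if
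$$\|A^{-1}B\|<\min\Big\{\frac12,\ \frac1{1+2|\cos2\theta|}\Big\}$$
(Theorem 4.2). If $|\cos2\theta|\ge1/2$, the method can cycle when equality holds, so the bound is exact (Theorem 5.1).
* For any product of cones of half-aperture $\theta$ and any Clarke Jacobians, the method converges globally and R-linearly if $\|A^{-1}B\|<3/(8+|\cos2\theta|)$ (Theorem 4.3).

Neither proof requires the error to decrease at each step. The first encloses the limiting directions of the iterates in a smallest spherical cap and shows that this cap is a point. This borrows the idea of asymptotic centers from fixed point theory [4]. The second compares each step with its reversal and sums the resulting inequalities.

Section 2 collects known facts. Section 3 proves the estimates for the generalized Jacobian that we need. Section 4 contains the convergence theorems, and Section 5 gives examples of nonconvergence.

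## 2. Preliminaries

Unless products are mentioned, we consider one cone $K=\mathcal L_\theta\subset\mathbb R^n$ with $n\ge2$. Its polar is $K^\circ=-\mathcal L_{\pi/2-\theta}$. Put $e_1=(1,0,\dots,0)^T$ and

$$\kappa=\cos2\theta,\qquad \sigma=\sin2\theta,\qquad \omega=\min\{\theta,\tfrac\pi2-\theta,\tfrac\pi6\},$$

$$\gamma=1+2\cos2\omega=\max\{2,\,1+2|\kappa|\}.$$

Let $x_+$ be the projection of $x$ onto $K$, and $x_-$ the projection of $-x$ onto the dual cone. Then $x=x_+-x_-$ and $|x|=x_++x_-$. The map $|\cdot|$ is positively homogeneous, norm preserving and nonexpansive. On products it acts blockwise.

We write $\partial_B|x|$ for the set of limits of Jacobians at $x$, and $\partial|x|$ for its convex hull, the Clarke Jacobian. By [1, Theorem 2.1], applied to $|x|=2x_+-x$,

$$V=V^T,\qquad \|V\|\le1,\qquad Vx=|x|\qquad\text{for all }V\in\partial|x|. \tag{3}$$

Consequently,

$$\|Vy-|y|\|\le2\|y-x\|\qquad\text{for all }V\in\partial|x|,\ y\in\mathbb R^n. \tag{4}$$

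Write a nonzero vector as $x=\|x\|(\cos\alpha,\sin\alpha\,\xi)$, where $\|\xi\|=1$ and $\alpha\in[0,\pi]$ is its *polar angle*. Then $K$ is given by $\alpha\le\theta$, and $K^\circ$ by $\alpha\ge\theta+\pi/2$. Let $M$ consist of $0$ and the vectors with $\theta\le\alpha\le\theta+\pi/2$. The projection formula of [12] (see also [8]) gives $|x|=x$ on $K$, $|x|=-x$ on $K^\circ$, and

$$|x|=\big(\kappa x_1+\sigma\|x_2\|,\ \sigma x_1\xi-\kappa x_2\big)\qquad\text{on }M. \tag{5}$$

Let $u_\xi=(\cos\theta,\sin\theta\,\xi)$ and $v_\xi=(-\sin\theta,\cos\theta\,\xi)$, and let $\Pi_\xi$ be the orthogonal projector onto $\{u_\xi,v_\xi\}^\perp$. The Jacobian of (5) at $x\in M\setminus\{0\}$ is

$$W(x)=u_\xi u_\xi^T-v_\xi v_\xi^T+m\Pi_\xi,\qquad m=\sigma\cot\alpha-\kappa\in[-1,1].$$

It depends only on the direction of $x$ and satisfies $W(x)|x|=x$. Explicitly,

$$W(x)y=\Big(\kappa y_1+\sigma\xi^Ty_2,\ (\sigma y_1-\kappa\xi^Ty_2)\xi+m\big(y_2-(\xi^Ty_2)\xi\big)\Big). \tag{6}$$

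For $x\ne0$, the elements of $\partial_B|x|$ are $I$ if $x\in K$, $-I$ if $x\in K^\circ$, and $W(x)$ if $x\in M$. All these matrices together form $\partial_B|0|$.

The absolute value of $x$ for the angle $\theta$ equals that of $-x$ for the angle $\pi/2-\theta$. Hence the substitution $(x,A,\theta)\mapsto(-x,-A,\pi/2-\theta)$ preserves (1), (2), $\omega$ and $\gamma$, and exchanges the roles of $K$ and $K^\circ$. We refer to this as *symmetry*.

## 3. Properties of the generalized Jacobian

For unit vectors $x=(\cos\alpha,\sin\alpha\,\xi)$ and $z=(\cos\beta,\sin\beta\,\zeta)$, put

$$\delta=\angle(x,z),\qquad \psi=\angle(\xi,\zeta),\qquad d=|\alpha-\beta|,$$

$$X=4\sin^2(d/2),\qquad Y=2\sin\alpha\sin\beta\,(1-\cos\psi)=2(\cos d-\cos\delta).$$

Then $\|x-z\|^2=X+Y$. The number $\sin\alpha\sin\psi$ is the distance from $x$ to the span of $e_1$ and $(0,\zeta)$, and this span contains $z$. The same holds with $x$ and $z$ exchanged, so

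$$\max\{\sin\alpha,\sin\beta\}\,\sin\psi\le\sin\delta. \tag{7}$$

For unit vectors $x,z\in M$, define the linearization error $r(x,z)=\|W(x)z-|z|\|$.

**Lemma 3.1.** *For unit vectors $x,z\in M$,*

$$r(x,z)^2=\sigma^2(1-\cos\psi)^2+\frac{\sigma^2\sin^2d\,\sin^2\psi}{\sin^2\alpha}. \tag{8}$$

*In particular, with $g_1=\sigma/(\sin\alpha\sin\beta)$ and $g_2=\sigma/\sin^2\alpha$,*

$$r(x,z)^2\le\tfrac14g_1^2Y^2+g_1g_2XY. \tag{9}$$

*Proof.* By (5) and (6), the components of $W(x)z-|z|$ along $e_1$ and $(0,\xi)$ are $-\sigma(1-\cos\psi)\sin\beta$ and $\sigma(1-\cos\psi)\cos\beta$. The remaining part is $\sigma(\cot\alpha-\cot\beta)\Pi_\xi z$, and $\|\Pi_\xi z\|=\sin\beta\sin\psi$. This gives (8). For (9), use $\sin^2d\le X$ and $\sin^2\psi\le2(1-\cos\psi)$. ∎

**Lemma 3.2.** *If $x,z\in M$ are unit vectors and $\delta\le\omega$, then $r(x,z)\le\sin\delta$.*

*Proof.* Assume $x\neq z$. For fixed $d$, the product $\sin\alpha\sin\beta=\frac12(\cos d-\cos(\alpha+\beta))$ is least when $\alpha$ or $\beta$ is an endpoint of $[\theta,\theta+\pi/2]$. So it is at least $\sin\phi\sin(\phi+d)$ for some $\phi\in\{\theta,\pi/2-\theta\}$. Since $\sigma=\sin2\phi$ and $\phi\ge\omega$,

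$$g_1\le\frac2{\tan\phi\cos d+\sin d}\le\frac{2\cot\omega}{\Lambda},\qquad \Lambda:=\frac{\sin(\omega+d)}{\sin\omega}\ge1.$$

The same estimate with $d=0$ gives $g_2\le2\cot\omega$. Hence

$$r(x,z)^2\le\cot^2\omega\,(Y^2+4XY)/\Lambda.$$

Let $\epsilon=2\sin(\omega/2)$ and write $X=t^2\epsilon^2$ with $t\in[0,1]$. Then $Y\le(1-t^2)\epsilon^2$. The quotient $(Y^2+4XY)/(X+Y)$ increases with $Y$, so it is at most

$$\epsilon^2(1+2t^2-3t^4)\le\epsilon^2\big(1+\tfrac23t\big).$$

Here we used $2t-3t^3\le4\sqrt2/9<2/3$.

Since $\sin(\omega/2)\ge3\omega/(2\pi)$, we have $t\le\pi d/(3\omega)$. Concavity of $\Lambda$ in $d\in[0,\omega]$ therefore gives

$$\Lambda\ge1+(2\cos\omega-1)\frac d\omega\ge1+(\sqrt3-1)\frac{3t}\pi\ge1+\tfrac23t.$$

It follows that

$$r(x,z)\le\epsilon\cot\omega\,\|x-z\|=\frac{\cos\omega}{\cos(\omega/2)}\,2\sin\frac\delta2\le2\cos\frac\omega2\sin\frac\delta2\le\sin\delta.\qquad∎$$

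The next lemma will prevent the iterates from returning to $K$.

**Lemma 3.3.** *Let $x,z$ be unit vectors with $\alpha=\theta+P$ and $\beta=\theta+Q$, where $P,Q\in(0,\pi/3]$. Then $r(x,z)\le\sin Q$ under either of the following conditions:*

(a) $3\|x-z\|^2\le4\sin P\sin Q$;

(b) $\delta\le Q$.

*Proof.* Put $p=\sin P\le\sin2P$ and $q=\sin Q\le\sin2Q$. The arithmetic–geometric mean inequality gives

$$\sin^2(\theta+t)\ge\sigma\sin2t\qquad(0\le t\le\pi/2). \tag{10}$$

(a) From $(p-q)^2\le X\le\frac43pq$ we get $p\le3q$. If $Q\le\pi/6$, then $\sin2Q\ge\sqrt3q\ge p/\sqrt3$. Otherwise $\sin2Q\ge\sqrt3/2\ge p$. Thus (10) gives $g_2\le1/p$ and $g_1\le3^{1/4}/p\le4/(3p)$. By (9),

$$p^2r(x,z)^2\le\tfrac49Y^2+\tfrac43XY=\tfrac12(X+Y)^2-\tfrac12\big(X-\tfrac13Y\big)^2\le\tfrac89p^2q^2.$$

(b) We claim that

$$\sigma\sin\psi\le\sin\alpha,\qquad \sigma^2(1-\cos\psi)\le\sin\alpha\sin\beta. \tag{11}$$

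Granting this, (8) and $\cos d+\cos\delta\ge1$ give

$$r(x,z)^2\le\cos d-\cos\delta+\sin^2d\le\sin^2\delta\le q^2.$$

Suppose first that $\alpha\le\pi/2$. Since $\angle(z,v_\zeta)=\pi/2-Q$, we have $\langle x,v_\zeta\rangle\ge0$. Hence $0\le\cot\alpha\le\cot\theta\cos\psi$. With $t=\cos^2\theta\sin^2\psi$,

$$\frac{\sigma^2\sin^2\psi}{\sin^2\alpha}\le\sigma^2\sin^2\psi\,(1+\cot^2\theta\cos^2\psi)=4t(1-t)\le1.$$

By (7) and (10), $\sin\beta\sin\psi\le\sin2Q\le\sin^2\beta/\sigma$, so also $\sigma\sin\psi\le\sin\beta$. As $\cos\psi\ge0$, we have $1-\cos\psi\le\sin^2\psi$, and (11) follows.

Suppose next that $\alpha>\pi/2$. Then $\sin^2\alpha\ge\sin^2(\theta+\pi/3)\ge\sqrt3\sigma/2$, while $\sin\alpha\sin\psi\le\sqrt3/2$ by (7). This gives the first inequality in (11). The second follows from

$$\frac{\sigma^2(1-\cos\psi)}{\sin\alpha\sin\beta}=g_1^2(\cos d-\cos\delta)\le\frac2{\sqrt3}\cdot\frac{1-\cos Q}{\sin Q}\le\frac23.\qquad∎$$

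We now treat caps whose center lies in $K$.

**Lemma 3.4.** *Let $\phi=\min\{\theta,\pi/6\}$, $\lambda=1+2\cos2\phi$ and $0<R<\phi$. Let $z\in K$ be a unit vector, and let $\mathcal C$ be the set of unit vectors of $M$ within angle $R$ of $z$. Then there is a unit vector $w$ such that*

$$\langle W(x)y,w\rangle\ge\sqrt{1-\lambda^2\sin^2R}\qquad\text{for all }x,y\in\mathcal C.$$

*Proof.* We may assume $0<\beta\le\theta$, since $\mathcal C$ is empty if $\beta=0$. Put

$$s=\sin\phi,\quad c=\cos\phi,\quad S=\sin R,\quad \eta=\sqrt{1-S^2/s^2},\quad u=u_\zeta.$$

Fix $x,y\in\mathcal C$. We first prove

$$\langle W(x)y,u\rangle\ge L:=1-(\lambda+2)s^2(1-\eta). \tag{12}$$

*A bound for $\langle y,u\rangle$.* We have $\sin\beta\,u=\sin\theta\,z-\sin(\theta-\beta)e_1$ and $y_1\le\cos\theta$. Therefore

$$\langle y,u\rangle\ge\cos^2\theta+\sin\theta\,\frac{\cos R-\cos\theta\cos\beta}{\sin\beta}\ge\cos^2\theta+\sin\theta\sqrt{\cos^2R-\cos^2\theta},$$

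where the second step is the Cauchy–Schwarz inequality. The last expression equals $1-S^2/\big(1+\sqrt{1-S^2/\sin^2\theta}\big)$. Since $\sin\theta\ge s$,

$$\langle y,u\rangle\ge1-\frac{S^2}{1+\eta}=1-s^2(1-\eta). \tag{13}$$

*A bound for $g:=u-W(x)u$.* Write $\alpha=\theta+P$. Then $0\le P\le R$ and $\sin\alpha\ge s$. Since $\cos\alpha\cos\beta\le\cos\theta<\cos R\le\cos\delta$, we have $\cos\psi>0$. By (7), $\sin\psi\le S/\sin\alpha$. Hence $\cos\psi\ge\eta$ and

$$1-\cos\psi\le\frac{s^2(1-\eta)}{\sin^2\alpha}.$$

Now (8), applied to $x$ and $u=|u|$, gives

$$\|g\|^2\le\frac{\sigma^2}{\sin^4\alpha}\Big(s^4(1-\eta)^2+S^2\sin^2P\Big).$$

Put $\tau=s^2/\sin^2(\phi+P)\in(0,1]$. With $k=\cot\theta$, we have $\sigma/\sin^2\alpha=2k/(\cos P+k\sin P)^2$. This function of $k$ increases on $(0,\cot\phi]$ because $P<\phi$. So $\sigma/\sin^2\alpha\le2c\tau/s$. Also

$$s^2(1-\tau)/\tau=\sin P\sin(2\phi+P)\ge\sin P\sin3P\ge2\sin^2P.$$

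These estimates yield

$$\|g\|^2\le4s^2c^2(1-\eta)^2\Big[\tau^2+\frac{1+\eta}{2(1-\eta)}\tau(1-\tau)\Big].$$

Since $s\le c$, we have $\sin^22R=4s^2(1-\eta^2)(c^2+s^2\eta^2)\le4s^2c^2(1-\eta^4)$. Using $(1+\eta)^2\le4$, we obtain

$$\Big(\frac{\|g\|\sin2R}{4s^2c^2(1-\eta)}\Big)^2\le(1-\eta^4)\tau^2+2(1+\eta^2)\tau(1-\tau)=1-(1-\tau-\eta^2\tau)^2\le1.$$

Moreover $\langle x,g\rangle=-2\langle x_-,u\rangle\le0$ and $\angle(x,y)\le2R<\pi/2$. Hence

$$\langle y,g\rangle\le\|g\|\sin2R\le4s^2c^2(1-\eta).$$

Subtracting this from (13) proves (12), because $1+4c^2=\lambda+2$.

*Choice of $w$.* If $\phi=\pi/6$, then $\lambda=2$ and $L=\eta=\sqrt{1-4S^2}$, so we take $w=u$.

Otherwise $\phi=\theta<\pi/6$. The unit vector $W(x)e_1=(\kappa,\sigma\xi)$ makes the angle $|2\theta-\alpha|\le\theta$ with $x$, and so an angle at most $3\theta$ with $y$. Thus

$$\langle W(x)y,e_1\rangle\ge\cos3\theta=c(\lambda-2)>0. \tag{14}$$

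Let $\bar w=(\cos3\theta,\ (\lambda+2)s\eta\,\zeta)$. Direct calculation gives $\langle\bar w,u\rangle=L>0$ and

$$1-\lambda^2S^2=\cos^23\theta+\lambda^2s^2\eta^2\le\|\bar w\|^2.$$

If $\bar w\in K$, then $\bar w$ is a nonnegative combination of $e_1$ and $u$. So (12) and (14) give $\langle W(x)y,\bar w\rangle\ge\|\bar w\|^2$, and we take $w=\bar w/\|\bar w\|$.

If $\bar w\notin K$, then

$$0<\langle\bar w,v_\zeta\rangle=sc\big[(\lambda+2)\eta-(\lambda-2)\big]\le4sc\eta.$$

Since $(\lambda+2)^2-16c^2=\lambda^2$,

$$L^2=\|\bar w\|^2-\langle\bar w,v_\zeta\rangle^2\ge\cos^23\theta+\lambda^2s^2\eta^2,$$

and we take $w=u$. In every case $w$ is independent of $x$ and $y$. ∎

The last estimate also holds on products.

**Lemma 3.5.** *Let $\Gamma=\max\{5/4,\,1+2|\kappa|\}$. On any product of circular cones of half-aperture $\theta$,*

$$\|Vy-V'x\|\le\Gamma\|y-x\|\qquad\text{for all }V\in\partial|x|,\ V'\in\partial|y|.$$

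*Proof.* It suffices to treat one block. By convexity we may take $V\in\partial_B|x|$ and $V'\in\partial_B|y|$.

The case $V=V'=\pm I$ is trivial. If $V=I$ and $V'=-I$, then $\langle x,y\rangle\le0$, so $\|y+x\|\le\|y-x\|$. These cases cover one-dimensional blocks.

Let $V=I$, and let $V'$ be of the form (6) with parameters $\xi',m'$. Then $\langle x,v_{\xi'}\rangle\le0\le\langle y,v_{\xi'}\rangle$ and $\Pi_{\xi'}y=0$. Comparing the three orthogonal components gives $\|y-V'x\|\le\|y-x\|$.

By symmetry and by exchanging $x$ and $y$, only the case remains in which $V$ and $V'$ both have the form (6), with parameters $\xi,m$ and $\xi',m'$. Write $x=(x_1,a\xi)$ and $y=(y_1,a'\xi')$ with $a,a'\ge0$. Then $\sigma x_1=(m+\kappa)a$ and $\sigma y_1=(m'+\kappa)a'$. Put

$$C=\xi^T\xi',\quad \nu=1-C,\quad \mu=mm',\quad d_1=y_1-x_1,\quad d_2=a'-a,$$

$$\chi=\kappa d_1+\sigma d_2,\qquad \tau=\sigma d_1-\kappa d_2=m'a'-ma.$$

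Thus $\|y-x\|^2=d_1^2+d_2^2+2aa'\nu$ and $\chi^2+\tau^2=d_1^2+d_2^2$. By (6),

$$Vy-V'x=(C\chi,\,Z)+\kappa\nu\,(d_1,\ a'\xi-a\xi'), \tag{15}$$

where $Z=m'a'\xi-ma\xi'+ma'(\xi'-C\xi)-m'a(\xi-C\xi')$. The second term of (15) has norm $|\kappa|\nu\|y-x\|$. Expanding,

$$\|Z\|^2=\tau^2+2aa'\nu\mu+(1-C^2)\big[m^2a'^2+m'^2a^2+2aa'(\mu C-m^2-m'^2)\big].$$

Since $(1-m^2)a'^2+(1-m'^2)a^2\ge2aa'(1-m^2)(1-m'^2)$, the bracket is at most $d_2^2+2aa'\mu(C-\mu)$. The quadratic form $d_2^2-\chi^2$ in $(d_1,d_2)$ has eigenvalues $\pm\kappa$. Therefore

$$\|(C\chi,Z)\|^2\le\big(1+|\kappa|\nu(2-\nu)\big)(d_1^2+d_2^2)+2aa'\nu J,\qquad J=\mu+(1+C)\mu(C-\mu).$$

Note that $1+|\kappa|\nu(2-\nu)\le(1+|\kappa|(2-\nu))^2$. If $J\le1$, then (15) gives the result with the constant $1+2|\kappa|$.

If $J>1$, then necessarily $0<\mu<C$. Hence $\nu<1$ and $J\le3\mu-2\mu^2\le9/8$. Now (15) gives the constant $\max\{1+2|\kappa|,\ 9/8+|\kappa|\}\le\Gamma$. ∎

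## 4. Convergence of the generalized Newton method

Put $T=A^{-1}B$ and $h=A^{-1}b$. We begin with standard estimates; compare [1,7,8].

**Lemma 4.1.** *On any product of circular cones, let $\|T\|\le\rho<1$ and $V_k\in\partial|x^k|$. Then (1) has a unique solution $x^*$, and (2) defines a bounded sequence satisfying*

$$\|x^{k+1}-x^*\|\le\rho\|V_kx^{k+1}-|x^*|\|, \tag{16}$$

$$\|x^{k+1}-x^*\|\le\frac\rho{1-\rho}\|V_kx^*-|x^*|\|. \tag{17}$$

*If $x^k\to x^*$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* The map $x\mapsto h-T|x|$ is a contraction. The matrix $I+TV_k$ is invertible by (3), and $\|x^{k+1}\|\le\|h\|/(1-\rho)$. Subtracting $x^*+T|x^*|=h$ from $x^{k+1}+TV_kx^{k+1}=h$ gives (16), which implies (17).

For the last assertion we estimate $V_kx^*-|x^*|$ blockwise. It vanishes on blocks where $x^*$ is zero. On any other block, for large $k$, the matrix $V_k$ is a convex combination of Jacobians $F'(x^k)$. Each such $F$ is $\pm\mathrm{id}$ or the map (5), is smooth near $x^*$, and satisfies $F(x^*)=|x^*|$. Homogeneity and Taylor's formula give $F'(x^k)x^*-F(x^*)=O(\|x^k-x^*\|^2)$. Now use (17). ∎

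**Theorem 4.2.** *Consider (1) for a single cone $\mathcal L_\theta\subset\mathbb R^n$, $n\ge2$, and suppose that*

$$\rho:=\|A^{-1}B\|<\frac1{\max\{2,\ 1+2|\cos2\theta|\}}.$$

*Then, for every $b$, every $x^0$ and every choice of $V_k\in\partial_B|x^k|$, the sequence (2) converges to the unique solution $x^*$, and $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* By Lemma 4.1 we need only prove convergence. If $h=0$, then $x^k=x^*=0$ for $k\ge1$, so assume $h\ne0$.

Each of the vectors $x=x^*,x^1,x^2,\dots$ satisfies $\|x-h\|\le\rho\|x\|$. These vectors are therefore bounded away from zero and lie within angle $\arcsin\rho<\pi/6$ of $h$. In particular, their mutual angles are less than $\pi/3$.

**Step 1. Either the method terminates, or $x^k\in M$ and $V_k=W(x^k)$ for all large $k$.**

Suppose that $V_k=\pm I$ for some $k\ge1$. By symmetry let $V_k=I$, so that $x^k\in K$. If $x^*\in K$, then (17) gives $x^j=x^*$ for all $j>k$.

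Assume $x^*\notin K$. The polar angles of $x^*,x^1,x^2,\dots$ are all less than $\theta+\pi/3$. After scaling $b$ and the iterates, we may write $x^*=(\cos\beta,\sin\beta\,\zeta)$ with $\beta=\theta+Q$ and $0<Q<\pi/3$. Then $\operatorname{dist}(x^*,K)=\sin Q$ and $|x^*|=x^*-2\sin Q\,v_\zeta$.

Write $x^{k+1}=\ell x$ with $\ell>0$ and $\|x\|=1$. By (16) and $\rho<1/2$,

$$4\|\ell x-x^*\|^2\le\|\ell x-|x^*|\|^2=\|\ell x-x^*\|^2+4\ell\sin Q\,\langle x,v_\zeta\rangle.$$

Since $\|\ell x-x^*\|^2\ge\ell\|x-x^*\|^2$, we get

$$3\|x-x^*\|^2\le4\sin Q\,\langle x,v_\zeta\rangle.$$

This forces $\langle x,v_\zeta\rangle>0$, because $\langle x^*,v_\zeta\rangle>0$. So $x$ has polar angle $\theta+P$ with $0<P<\pi/3$, and $\langle x,v_\zeta\rangle\le\sin P$. Lemma 3.3(a) and (17) now give $\|x^{k+2}-x^*\|<\sin Q$.

If $\|x^j-x^*\|<\sin Q$, then $x^j\notin K$ and $\angle(x^j,x^*)<Q$. Lemma 3.3(b) and (17) then give $\|x^{j+1}-x^*\|<\sin Q$. By induction, every $x^j$ with $j>k$ lies outside $K\cup K^\circ$. This proves Step 1.

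**Step 2. The smallest cap containing the limiting directions.**

We may assume the second alternative of Step 1. Let $\Omega\subset M$ be the compact set of accumulation points of $x^k/\|x^k\|$. Choose a spherical cap of least angular radius $R$ that contains $\Omega$, and let $z$ be its center. Then $R<\pi/6$.

Passing to subsequences in (2), we find for each $y\in\Omega$ some $x\in\Omega$ such that $y+TW(x)y$ is a positive multiple of $h$.

Let $\|w\|\le1$. The ray $\{th-Tw:t\ge0\}$ starts inside the open unit ball, so there is a unit vector $z_w$ such that $z_w+Tw$ is a positive multiple of $h$. By the minimality of $R$, some $y\in\Omega$ makes an angle at least $R$ with $z_w$. Scaling and subtracting the two relations gives the following property.

(★) *For each $w$ with $\|w\|\le1$ there are $x,y\in\Omega$ and $\ell>0$ such that*

$$\angle(y,z_w)\ge R,\qquad \|\ell y-z_w\|\le\rho\|\ell W(x)y-w\|.$$

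We deduce that, for a unit vector $w$ and $R'\in[0,\pi/2]$,

$$\langle W(x)y,w\rangle\ge\cos R'\ \text{ for all }x,y\in\Omega\quad\Longrightarrow\quad\sin R\le\rho\sin R'. \tag{18}$$

Indeed, put $N=\sqrt{1-\rho^2\sin^2R'}$ and $\mu=\cos R'/N\le1$, and apply (★) to $\mu w$. Squaring and using $\|W(x)y\|\le1$ gives

$$2\ell\cos R\ge(1-\rho^2)\ell^2+(1-\rho^2\mu^2)+2\ell\rho^2\mu\cos R'.$$

Since $1-\rho^2\mu^2=(1-\rho^2)/N^2$, the arithmetic–geometric mean inequality yields

$$\cos R\ge\frac{1-\rho^2+\rho^2\cos^2R'}N=N.$$

This proves (18).

**Step 3. $R=0$.**

Suppose $R>0$. For $x,y\in\Omega$ we have $\langle W(x)y,|x|\rangle=\langle y,x\rangle\ge\cos2R$. Also $\angle(|x|,|z|)\le R$, since $|\cdot|$ is norm preserving and nonexpansive. Decomposing along $|x|$ and using $\|W(x)y\|\le1$, we obtain

$$\langle W(x)y,|z|\rangle\ge\cos2R\cos R-\sin2R\sin R=\cos3R.$$

By (18), $1\le\rho(1+2\cos2R)$. Since $\rho(1+2\cos2\omega)<1$, it follows that $R<\omega$.

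If $z\in K$, we apply Lemma 3.4, in which $\phi\ge\omega$ and so $\lambda\le\gamma$. Together with (18) it gives $\sin R\le\rho\gamma\sin R<\sin R$, a contradiction. Symmetry excludes $z\in K^\circ$.

If $z\in M$, apply (★) with $w=|z|$, and put $D=\|\ell y-z_w\|$. Since $\angle(y,z)\le R\le\angle(y,z_w)$, we have $\|\ell y-z\|\le D$ and $\sin R\le D$. Lemma 3.2 gives

$$D\le\rho\big(\|\ell y-z\|+r(x,z)\big)\le\rho(D+\sin R)\le2\rho D<D.$$

This is again a contradiction, so $R=0$.

**Step 4. Conclusion.**

Now $\Omega=\{z\}$, and $z+T|z|$ is a positive multiple of $h$. By uniqueness, $x^*$ is a positive multiple of $z$. Hence $V_kx^*\to W(z)x^*=|x^*|$, and (17) gives $x^k\to x^*$. ∎

We turn to products, where arbitrary Clarke Jacobians are allowed.

**Theorem 4.3.** *Consider (1) for $\mathcal L_\theta^{n_1}\times\cdots\times\mathcal L_\theta^{n_r}$, and suppose that*

$$\|A^{-1}B\|\le\rho<\frac3{8+|\cos2\theta|}.$$

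*There are constants $c_0>0$ and $q_0\in(0,1)$, depending only on $\rho$ and $\theta$, such that every sequence (2) with $V_k\in\partial|x^k|$ satisfies*

$$\|x^k-x^*\|\le c_0\,q_0^k\,\|x^0-x^*\|.$$

*Moreover, $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* We may assume $\rho>0$. Put $G=1/\rho-1>(5+|\kappa|)/3$, and let $\Gamma$ be as in Lemma 3.5. Then $2G>\Gamma$, and

$$(2G-\Gamma)^2+2G^2>9. \tag{19}$$

Indeed, if $\Gamma=1+2|\kappa|$, the left side exceeds $9+2(1-|\kappa|)^2$. If $\Gamma=5/4$, it exceeds $(25/12)^2+50/9>9$.

Let $f_k=x^k-x^*$ and $p_k=x^{k+1}-x^k$. Since $V_kx^{k+1}=V_kp_k+|x^k|$, inequality (16) gives

$$(1+G)\|f_{k+1}\|\le\|p_k\|+\|f_k\|. \tag{20}$$

For $k\ge1$ we have $p_k=-T(V_kx^{k+1}-V_{k-1}x^k)$ and

$$2(V_kx^{k+1}-V_{k-1}x^k)=V_k(2p_k+p_{k-1})+(V_kx^{k-1}-V_{k-1}x^k)+(|x^k|-V_{k-1}x^k).$$

By Lemma 3.5 and (4),

$$2(1+G)\|p_k\|\le\|2p_k+p_{k-1}\|+(\Gamma+2)\|p_{k-1}\|. \tag{21}$$

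Fix $N\ge1$, put $\varepsilon=\|f_0\|+\|f_N\|$, and define $E,D,F\ge0$ by

$$E^2=\sum_{k=1}^N\|f_k\|^2,\qquad D^2=\sum_{k=1}^N\|p_k\|^2,\qquad F^2=\sum_{k=1}^N\|p_k-p_{k-1}\|^2.$$

All implied constants below depend only on $\rho$ and $\theta$. By (4) and (17), $\|f_{k+1}\|\le2\|f_k\|$. So the boundary terms $f_1,f_{N+1},p_0,p_N$ are $O(\varepsilon)$.

Minkowski's inequality applied to (20) gives $GE\le D+O(\varepsilon)$. Summation by parts gives

$$D^2=-\sum_{k=1}^N\langle p_k-p_{k-1},f_k\rangle+\langle p_N,f_{N+1}\rangle-\langle p_0,f_1\rangle\le EF+O(\varepsilon^2).$$

Hence

$$F^2\ge2G^2EF-G^4E^2\ge G^2D^2-O(\varepsilon D+\varepsilon^2). \tag{22}$$

Next apply Minkowski's inequality to (21), and use the identity

$$\|2p_k+p_{k-1}\|^2=6\|p_k\|^2+3\|p_{k-1}\|^2-2\|p_k-p_{k-1}\|^2.$$

After squaring, we obtain

$$(2G-\Gamma)^2D^2\le9D^2-2F^2+O(\varepsilon D+\varepsilon^2).$$

With (19) and (22), this gives $D=O(\varepsilon)$, and so $E=O(\|f_0\|+\|f_N\|)$.

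The sequence is bounded, so $\sum_k\|f_k\|^2<\infty$ and $f_N\to0$. Let $N\to\infty$, and apply the same argument starting from any index $j$. For some $C>1$ depending only on $\rho$ and $\theta$, we get

$$t_j:=\sum_{k\ge j}\|f_k\|^2\le C\|f_j\|^2=C(t_j-t_{j+1}).$$

Thus $\|f_k\|^2\le t_k\le C(1-1/C)^k\|f_0\|^2$. The quadratic estimate follows from Lemma 4.1. ∎

## 5. Examples and sharpness

Let $\rho_n(\theta)$ be the supremum of all $t\le1$ with the following property: for the single cone $\mathcal L_\theta\subset\mathbb R^n$, whenever $\|A^{-1}B\|<t$, every sequence (2) with $V_k\in\partial_B|x^k|$ converges to the solution of (1). Cycling of Newton iterates was observed earlier in [2,5]. The examples below are adapted to the aperture.

**Theorem 5.1.**

(a) *If $n\ge2$ and $\theta\in(0,\pi/6]\cup[\pi/3,\pi/2)$, then*

$$\rho_n(\theta)=\frac1{1+2|\cos2\theta|},$$

*and convergence can fail when $\|A^{-1}B\|$ equals this value.*

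(b) *If $n\ge3$ and $\pi/6<\theta<\pi/3$, then*

$$\frac12\le\rho_n(\theta)\le\min\{\sin\theta,\cos\theta\}<\frac1{1+2|\cos2\theta|}.$$

*Proof.* The lower bounds follow from Theorem 4.2. For the upper bounds we assume $\theta\le\pi/4$, by symmetry, and take $A=I$.

*A cycle of length two.* Let $\theta<\pi/4$ and $1/(1+2\kappa)\le\rho<1$. Choose $\alpha\in[\theta,\pi/2-\theta)$ with

$$\frac1\rho=\sigma\cot\alpha+\kappa=\frac{\sin(2\theta+\alpha)}{\sin\alpha}.$$

Fix a unit vector $\xi$ and put

$$x^\pm=(\cos\alpha,\pm\sin\alpha\,\xi),\qquad B=\operatorname{diag}(0,\rho I_{n-1}),\qquad b=\cos\alpha\,e_1.$$

By (6), $W(x^\pm)x^\mp=(\cos(2\theta+\alpha),\pm\sin(2\theta+\alpha)\xi)$. Hence $(I+BW(x^\pm))x^\mp=b$, and the method alternates between $x^+$ and $x^-$. Since $\|B\|=\rho$, this proves (a).

*A rotating orbit.* Let $n\ge3$ and $\pi/6<\theta\le\pi/4$. Choose $\psi\in[\pi/2,\pi)$ with $\cos\psi=-\kappa/(2\sin^2\theta)$. Identify a plane in $\mathbb R^{n-1}$ with $\mathbb C$, and put

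$$x^k=(\cos\theta,\ \sin\theta\,e^{ik\psi}).$$

The matrix $W(x^k)$ is orthogonal, and by (6) the first coordinate of $W(x^k)x^{k+1}$ vanishes. By rotational invariance, $W(x^k)x^{k+1}=(0,ae^{ik\psi})$ for a fixed complex number $a$ of modulus one.

Let $B$ act on the chosen plane as multiplication by $-\sin\theta\,e^{i\psi}/a$, and as zero on its orthogonal complement. With $b=\cos\theta\,e_1$, the nonconvergent sequence $x^k$ satisfies (2). Finally,

$$\|B\|=\sin\theta<\frac{\sin\theta}{\sin3\theta}=\frac1{1+2\kappa},$$

which proves (b). ∎

**Remark 5.2.** The sharpness in (a) does not depend on how Jacobians are chosen at nonsmooth points. If $\rho>1/(1+2|\kappa|)$, the cycle lies in the interior of $M$, where $|\cdot|$ is differentiable.

**Remark 5.3.** The cycle embeds in every product with a block of dimension at least two: set $B$ and $b$ equal to zero on the other blocks. For such products the threshold lies between $3/(8+|\kappa|)$ and $1/(1+2|\kappa|)$. Its excess over $1/3$ is therefore of exact order $\sin^22\theta$, uniformly in the number and size of the blocks.

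We have not determined the exact threshold for a single cone with $\pi/6<\theta<\pi/3$, or for products. Theorem 5.1(b) shows that, for $n\ge3$, the formula in (a) holds at no other aperture.
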